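\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,\,#2\right\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\ti}{\theta^\star_\infty}

\title{The Price of Averaging:\\
Sharp Limits on What the Order-Gap Certifies}
\author{Claude}
\date{Autonomous unpublished manuscript}

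\begin{document}
\maketitle

\begin{abstract}
The \emph{order-gap} of \citet{guha2026} compares the two orderings of a
consolidation operator $Q$ and a random expansion operator $P_e$. Its noisy
theory is centred at the \emph{effective equilibrium}, the fixed point of the
mean update $\Ex_e[Q\circ P_e]$. Suppose the order-gap is at most $\eps$ at
every state and for every event. We determine how nearly consolidation and the
mean update must then share an equilibrium, on a Euclidean state space of unit
diameter and uniformly in the contraction rate of $Q$.

No polynomial bound holds. If the expansions contract at rate $L<1$,
consolidation can move the effective equilibrium by a constant multiple of
$\exp(-\sqrt{2\log(1/L)\log(1/\eps)})$, and this is optimal up to a factor of
order $\sqrt{\log(1/\eps)}$. If the expansions are nonexpansive, the exact
order is $\log\log(1/\eps)/\log(1/\eps)$. Both lower bounds use two equally
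likely events, and a logarithmic obstruction already occurs in the plane. With
a single event the exact orders are $\eps$ and $\sqrt\eps$. The loss therefore
comes from averaging over events.
\end{abstract}

\noindent\textbf{Keywords.}
order-gap; effective equilibrium; almost commuting operators; nonexpansive maps;
approximate fixed points; model averaging; lower bounds.

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

Symbols that appear in several sections are collected here. Logarithms are
natural, and juxtaposition of operators denotes composition.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}l l l@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference}\\
\midrule
$Q,\ P_e$ & Consolidation and expansion operators & Def.~\ref{def:system}\\
$\rho,\ L$ & Their Lipschitz constants & Def.~\ref{def:system}\\
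$\Omega(\theta;e),\ \eps$ & Order-gap and its uniform bound & Def.~\ref{def:system}\\
$T,\ \gamma$ & Mean update and its rate $\rho L$ & \S\ref{sec:setup}\\
$\ts,\ \ti$ & Fixed points of $Q$ and of $T$ & \S\ref{sec:setup}\\
$W$ & $\log(1/\eps)$ & \S\ref{sec:setup}\\
$r(\theta),\ \Delta$ & Residual and defect & Def.~\ref{def:defect}\\
$\Psi_L(\eps)$ & Rate function & Eq.~\eqref{eq:psi}\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}
\label{sec:intro}

Consolidation-Expansion Operator Mechanics \citep{guha2026} models a learner by
the iteration $\theta_{t+1}=QP_{e_t}\theta_t$. The operator $P_e$ absorbs a
random event and the operator $Q$ refines the current state. The framework reads
a small order-gap $\Omega(\theta;e)=\norm{QP_e\theta-P_eQ\theta}$ as evidence
that the learner has settled. In the presence of noise, the reference state is
the effective equilibrium $\ti$, which is fixed by $T=\Ex_e[QP_e]$.

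A settled state should also be nearly fixed by consolidation. If the order-gap
never exceeds $\eps$, the displacement estimate that follows Proposition~4.8 of
\citet{guha2026} leads to
\begin{equation}
\label{eq:baseline}
\norm{Q\ti-\ti}\;\le\;\frac{2\eps}{(1-\rho)(1-\gamma)},
\end{equation}
where $\rho$ and $\gamma$ are the contraction rates of $Q$ and $T$. This bound
becomes empty as $\rho\to1$, even when the joint dynamics contract quickly. That
limit matters for the framework: the consolidation map in its language model
application has eigenvalue one. We ask how far \eqref{eq:baseline} can be
improved.

One might expect the factor $1/(1-\rho)$ to be removable, since it is not needed
along any sampled trajectory (Lemma~\ref{lem:basic}). It is almost entirely
necessary, for the following reason.

\begin{quote}
\emph{A sampled update adds at most the order-gap to the residual
$\norm{Q\theta-\theta}$. An averaged update can multiply that residual, and the
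factors can compound from one step to the next.}
\end{quote}

We measure the effect by the \emph{defect}
$\Delta=\inf_\theta(\norm{Q\theta-\theta}+\norm{T\theta-\theta})$. On convex
sets of unit diameter in Hilbert space, with $L$-Lipschitz expansions, its
worst-case order as $\eps\to0$ is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lcc}
\toprule
 & $0<L<1$ & $L=1$\\
\midrule
One event & $\eps$ & $\sqrt\eps$\\
Two or more events
 & $\exp\bigl(-\sqrt{2\log(1/L)\log(1/\eps)}\bigr)$
 & $\dfrac{\log\log(1/\eps)}{\log(1/\eps)}$\\[4pt]
\bottomrule
\end{tabular}
\end{center}

The lower left entry is determined up to a factor $O_L(\sqrt{\log(1/\eps)})$,
and the other three up to constants. The results behind the table are these.

\begin{itemize}
\item \textbf{Lower bounds with two events
(Theorems~\ref{thm:lower} and~\ref{thm:plane}).}
We construct explicit Euclidean systems that attain the second row. At
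\emph{every} state, reading one more event changes the expected consolidated
outcome by at least the stated order. A planar system attains
$1/\log(1/\eps)$.

\item \textbf{Matching upper bounds
(Theorem~\ref{thm:upper}, Corollary~\ref{cor:constant}).}
The upper bounds are independent of $\rho$, the dimension and the number of
events. It follows that, for fixed $L<1$, the right side of \eqref{eq:baseline}
can be reduced in Hilbert space by the factor
\[
\exp\Bigl(-(1+o(1))\sqrt{2\log(1/L)\log(1/(1-\rho))}\Bigr)
\qquad(\rho\to1),
\]
and no further.

\item \textbf{Cases with a polynomial rate
(Theorem~\ref{thm:one}, Proposition~\ref{prop:prox}).}
We prove the sharp square-root law for a single event. For $L<1$ and any number
of events, a polynomial bound holds if $Q$ is affine or proximal.
\end{itemize}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:lower} gives the
constructions, Section~\ref{sec:upper} the upper bounds, and
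Section~\ref{sec:poly} the polynomial cases. Earlier work is compared in
Section~\ref{sec:related}, and Section~\ref{sec:discussion} describes the scope
of the results.

\section{The Certification Problem}
\label{sec:problem}

\subsection{Setting and Assumptions}
\label{sec:setup}

\begin{definition}[System]
\label{def:system}
Let $0<L\le1$ and $0<\eps<1$. An \emph{$(L,\eps)$-system} consists of a nonempty
closed convex subset $C$ of a real Hilbert space with
$\operatorname{diam}C\le1$, a probability distribution on finitely many events,
and maps $Q,P_e:C\to C$ such that:
\begin{enumerate}
\item[(i)] $Q$ is $\rho$-Lipschitz for some $\rho<1$;
\item[(ii)] each $P_e$ is $L$-Lipschitz;
\item[(iii)] $\Omega(\theta;e):=\norm{QP_e\theta-P_eQ\theta}\le\eps$ for all
$\theta\in C$ and all $e$.
\end{enumerate}
\end{definition}

The map $T\theta:=\Ex_e[QP_e\theta]$ contracts at rate $\gamma:=\rho L$. We
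write $\ts$ and $\ti$ for the unique fixed points of $Q$ and $T$, and put
$W:=\log(1/\eps)$.

Precomposing each operator with the nearest-point projection onto $C$ extends
it to the whole space. This preserves (i)--(iii) and both fixed points. Our
examples thus satisfy Assumptions~4.1--4.3 of \citet{guha2026} with $\gamma<1$.

\subsection{Residual, Drift, and Defect}

\begin{definition}[Residual, drift, defect]
\label{def:defect}
The \emph{residual} of a state is $r(\theta):=\norm{Q\theta-\theta}$, and its
\emph{drift} is $\norm{T\theta-Q\theta}$. The \emph{defect} of the system is
\[
\Delta:=\inf_{\theta\in C}\bigl(r(\theta)+\norm{T\theta-\theta}\bigr).
\]
\end{definition}

The drift compares consolidating now with the expected result of consolidating
after one more event. It measures bias, since fluctuations have been averaged
out. By the triangle inequality, $\Delta$ is at least the infimum of the drift.
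We prove the two-event lower bounds for the drift and the upper bounds for the
defect. The rate function is
\begin{equation}
\label{eq:psi}
\Psi_L(\eps):=\exp\bigl(-\sqrt{2W\log(1/L)}\bigr)\quad(L<1),
\qquad
\Psi_1(\eps):=\frac{\log W}{W}.
\end{equation}
In both cases $\Psi_L(\eps)/\eps^\alpha\to\infty$ as $\eps\to0$, for every
$\alpha>0$.

\subsection{Key Properties}

\begin{lemma}[Elementary bounds]
\label{lem:basic}
Every $(L,\eps)$-system has the following properties.
\begin{enumerate}
\item[(i)] $r(QP_e\theta)\le L\,r(\theta)+\eps$. If $L<1$, every trajectory
therefore satisfies $r(\theta_t)\le L^t+\eps/(1-L)$.
\item[(ii)] If $L<1$, then $\Delta\le r(\ti)\le2\Delta/(1-L)$.
\item[(iii)] $\norm{P_e\ts-\ts}\le\eps/(1-\rho)$, and \eqref{eq:baseline} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i),
$r(QP_e\theta)\le r(P_e\theta)\le\norm{P_eQ\theta-P_e\theta}+\eps$.
For (ii), use that $r$ is $2$-Lipschitz and that
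$\norm{\theta-\ti}\le\norm{T\theta-\theta}/(1-\gamma)$.
For (iii), note that
$\eps\ge\Omega(\ts;e)=r(P_e\ts)\ge(1-\rho)\norm{P_e\ts-\ts}$.
Hence $\norm{T\ts-\ts}\le\eps/(1-\rho)$, and the two facts used for (ii) give
\eqref{eq:baseline}.
\end{proof}

It is enough to construct examples with nonexpansive consolidation.

\begin{lemma}[Damping]
\label{lem:damp}
Let $C$ and $P_e$ be as in Definition~\ref{def:system}. Suppose that a
nonexpansive $Q_0:C\to C$ has order-gap at most $\eps/3$ and drift at least
$\delta>0$ everywhere. For $b\in C$ and $1-\eps/3\le\rho<1$, the map
$Q=\rho Q_0+(1-\rho)b$ gives an $(L,\eps)$-system with drift at least
$2\delta/3$ everywhere.
\end{lemma}

\begin{proof}
The maps $Q$ and $Q_0$ differ by at most $1-\rho$, so the order-gap grows by at
most $2(1-\rho)$. The drift is multiplied by $\rho\ge2/3$.
\end{proof}

\section{Lower Bounds with Two Events}
\label{sec:lower}

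Consolidation will be a flow that slows down exponentially as a scalar
\emph{phase} increases. The two expansions send a state to mirror-image points
of the same phase, so each commutes with the flow. The level curves of the phase
are bent, and the midpoint of the two images has a lower phase. Averaging thus
moves the state to a place where consolidation is faster. The difficulty is to
bend the curves enough while keeping the flow nonexpansive.

\subsection{A Planar Block}

Fix an integer $n\ge4$ and put $p:=n/(n+1)$. For a \emph{depth} $H>0$, let
\[
R:=\sqrt n\,e^{H/p},\qquad U:=R\arccos(e^{-H/p}),\qquad
h(u):=p\log\cos(u/R)\quad(|u|\le U).
\]
Then $h\le0$, $h(0)=0$ and $h(\pm U)=-H$. Write $\lambda:=h'$. On the strip
$[-U,U]\times\R$, define the phase $w$ and the vector field $F$ by
\[
w(u,v):=v-h(u),\qquad
F(u,v):=e^{-w(u,v)}\bigl(\lambda(u),\,1+\lambda(u)^2\bigr).
\]
Let $q(t):=\log(1+e^t)$. This function is increasing, and $q(t)>\max\{t,0\}$.

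\begin{lemma}[The block]
\label{lem:block}
The forward flow of $F$ exists for all time, preserves the strip and increases
$v$. Let $\Phi$ be its time-one map.
\begin{enumerate}
\item[(i)] $\Phi$ is nonexpansive.
\item[(ii)] $w\circ\Phi=q\circ w$, and $w$ is $(1+1/n)^{1/2}$-Lipschitz.
\item[(iii)] For $a\in\R$, the forward orbits of $(\pm U,\,a-H)$ can be
parametrised by phase as curves $\iota^\pm$ on $[a,\infty)$. These curves are
$(1+1/n)^{3/2}$-Lipschitz and satisfy $\Phi\circ\iota^\pm=\iota^\pm\circ q$. The
second coordinate of $\iota^\pm(t)$ lies in $[a-H,\,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\lambda(u)=-(p/R)\tan(u/R)$. Hence $u\lambda(u)\le0$ and
\[
|\lambda|\le\frac1{R\cos(U/R)}=\frac1{\sqrt n}.
\]
Along an orbit, $|u|$ does not increase, $v$ increases, and
$\dot w=\dot v-\lambda\dot u=e^{-w}$. So $e^w$ grows at unit speed. This gives
existence for all positive times and $w\circ\Phi=q\circ w$. Since
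$|\nabla w|^2=1+\lambda^2$, part (ii) follows.

\emph{Nonexpansiveness.}
Differentiation gives $\lambda'=-p/R^2-\lambda^2/p$. Therefore
\[
\kappa:=-\lambda'-\lambda^2=\frac p{R^2}+\frac{\lambda^2}n
\qquad\text{satisfies}\qquad \lambda^4\le\kappa\le1.
\]
The Jacobian of $F$ is
\[
DF=e^{-w}
\begin{pmatrix}
-\kappa&-\lambda\\
\lambda-\lambda^3-2\lambda\kappa&-(1+\lambda^2)
\end{pmatrix}.
\]
Its quadratic form at $(\zeta_1,\zeta_2)$ is
\[
-e^{-w}\bigl[\kappa\zeta_1^2+\lambda(2\kappa+\lambda^2)\zeta_1\zeta_2
+(1+\lambda^2)\zeta_2^2\bigr].
\]
The bracket is nonnegative, because
\[
\lambda^2(2\kappa+\lambda^2)^2\le\frac{8\kappa^2+2\lambda^4}n
\le\frac{10\kappa}n\le4\kappa(1+\lambda^2).
\]
The strip is convex, so integration along segments gives
$\ip{F(x)-F(y)}{x-y}\le0$. Distances between orbits do not increase, which
proves (i).

\emph{The two orbits.}
The points $(\pm U,a-H)$ have phase $a$, and the phase increases strictly to
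infinity along their orbits. With phase as parameter, the velocity is
$(\lambda,1+\lambda^2)$. Its squared length is
$1+3\lambda^2+\lambda^4\le(1+1/n)^3$. The identity in (iii) follows from (ii).
The last claim holds because $v$ increases and $v\le w$.
\end{proof}

The two starting points in (iii) have phase $a$, while their midpoint has phase
$a-H$. Averaging them multiplies the speed of the flow by about $e^H$.

\subsection{Chaining the Blocks}

Take $n$ blocks with the same parameter $n$ and with depths $H_1,\dots,H_n$. A
subscript $j$ marks the objects of block $j$. Assume that
\[
G:=H_1+\dots+H_n-W>0.
\]
Set $a_0:=W$ and $a_j:=a_{j-1}-H_j$, so that $a_n=-G$. The state space is
\[
C:=B_1\times\dots\times B_n\subset\R^{2n},\qquad
B_j:=[-U_j,U_j]\times[a_j,W].
\]
Put $\beta:=L(1+1/n)^{-2}$ and
\[
D^2:=\sum_{j=1}^n\beta^{2j}\bigl(\pi^2R_j^2+(W-a_j)^2\bigr),\qquad
c_j:=\frac{\beta^j}D,\qquad
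\norm x^2:=\sum_{j=1}^nc_j^2|x_j|^2.
\]
This is the Euclidean norm after a rescaling of coordinates. Since
$2U_j\le\pi R_j$ and $R_j\ge2$,
\begin{equation}
\label{eq:weights}
\operatorname{diam}C\le1,\qquad \Bigl(\sum_jc_j^2\Bigr)^{1/2}\le\frac1{2\pi}.
\end{equation}

Let $\Pi(u,v):=(u,\min\{v,W\})$ and $\hat w_j:=\min\{w_j,W\}$. Because
$w_j\ge v$, we have $\hat w_j\circ\Pi=\hat w_j$ and
$\hat w_j(B_j)\subset[a_j,W]$. Let $\iota_j^\pm$ be the curves of
Lemma~\ref{lem:block}(iii) with $a=a_{j-1}$. They start at the lower corners of
$B_j$ and map $[a_{j-1},W]$ into $B_j$. We can therefore define self-maps of $C$
by
\begin{equation}
\label{eq:ops}
(Q_0x)_j:=\Pi\Phi_j(x_j),\qquad
(P_\pm x)_j:=\iota_j^\pm\bigl(\hat w_{j-1}(x_{j-1})\bigr),
\end{equation}
where $\hat w_0(x_0)$ stands for the constant $W$. The two events are equally
likely.

\begin{proposition}[The chain]
\label{prop:chain}
The map $Q_0$ is nonexpansive, the maps $P_\pm$ are $L$-Lipschitz, and the
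order-gap is at most $\eps/3$. The drift at every state is at least
\[
\frac{L^nG}{15\,DS}-\eps,\qquad\text{where } S:=\Bigl(\sum_{k=0}^{n-1}L^{2k}\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
\emph{Lipschitz bounds.}
Each $\Pi\Phi_j$ is nonexpansive, hence so is $Q_0$. The first component of
$P_\pm$ is constant. For $j\ge2$, Lemma~\ref{lem:block} and the choice of
$\beta$ give
\begin{equation}
\label{eq:shift}
c_j\,|(P_\pm x-P_\pm y)_j|\le c_j(1+1/n)^2|x_{j-1}-y_{j-1}|
=L\,c_{j-1}|x_{j-1}-y_{j-1}|.
\end{equation}
Squaring and summing shows that $P_\pm$ is $L$-Lipschitz.

\emph{Order-gap.}
Let $t:=\hat w_{j-1}(x_{j-1})\le W$ and $t':=\min\{q(t),W\}$. Then
$\hat w_{j-1}((Q_0x)_{j-1})=t'$. Indeed, both sides equal $W$ if $t=W$, and
otherwise this is Lemma~\ref{lem:block}(ii). Consequently
\[
(Q_0P_\pm x)_j=\Pi\,\iota_j^\pm(q(t)),\qquad
(P_\pm Q_0x)_j=\iota_j^\pm(t')=\Pi\,\iota_j^\pm(t').
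\]
Now $0\le q(t)-t'\le q(W)-W\le e^{-W}=\eps$, so these points differ by at most
$2\eps$. By \eqref{eq:weights}, the order-gap is at most $\eps/\pi$.

\emph{Drift.}
Let $\bar P:=\frac12(P_++P_-)$, and define $b\in C$ by $b_j:=(0,a_j)$. Then
$\hat w_j(b_j)=a_j$ and $(P_\pm b)_j=(\pm U_j,a_j)$. Hence $\bar Pb=b$. For
$y\in C$, put
\[
d_j:=c_j|y_j-b_j|,\qquad \delta_j:=c_j|(y-\bar Py)_j|,\qquad d_0:=0.
\]
Comparing $\bar Py$ with $\bar Pb$ through \eqref{eq:shift} gives
$d_j\le\delta_j+Ld_{j-1}$. By Cauchy--Schwarz,
\[
d_n\le\sum_{j=1}^nL^{n-j}\delta_j\le S\,\norm{y-\bar Py}.
\]
Take $y=Q_0x$, with $x$ arbitrary. Since $q>0$ and $W>0$, we have
$\hat w_n(y_n)>0$. On the other hand $\hat w_n(b_n)=-G$, and $\hat w_n$ is
$2$-Lipschitz. Using $\beta^n\ge e^{-2}L^n$, we obtain
\[
d_n\ge\frac{c_nG}2\ge\frac{L^nG}{15D}.
\]
This bounds $\norm{Q_0x-\bar PQ_0x}$ from below by $L^nG/(15DS)$. Finally,
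$\bar PQ_0x$ lies within $\eps/3$ of $\frac12(Q_0P_+x+Q_0P_-x)$.
\end{proof}

\subsection{The Main Lower Bound}

\begin{theorem}[No polynomial certificate]
\label{thm:lower}
For each $L\in(0,1]$ there is $k_L>0$ with the following property. For all
sufficiently small $\eps$ and every $\rho\in[1-\eps/3,1)$, there is a Euclidean
$(L,\eps)$-system with two equally likely events and $\rho$-Lipschitz
consolidation in which
\[
\norm{T\theta-Q\theta}\;\ge\;k_L\,\Psi_L(\eps)\qquad\text{for every }\theta\in C.
\]
In particular, $r(\ti)\ge\Delta\ge k_L\Psi_L(\eps)$. The dimension is
$O_L(\sqrt W)$ if $L<1$, and $O(W/\log W)$ if $L=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:damp}, and since $\eps=o(\Psi_L(\eps))$, it suffices to choose
$n$ and the depths so that $L^nG/(DS)$ is at least a constant multiple of
$\Psi_L(\eps)$.

\emph{The case $L<1$.}
Let $\ell:=\log(1/L)$ and $m:=\sqrt{2W/\ell}$, so that $L^m=\Psi_L(\eps)$.
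Choose
\[
n:=\lceil m\rceil+1,\qquad H_j:=p\,j\log(1/\beta).
\]
Then $\sum_jH_j=\frac12n^2\log(1/\beta)\ge\frac12n^2\ell$. It follows that
$G\ge\frac12\ell(n^2-m^2)\ge\frac12\ell n$. Moreover, $R_j=\sqrt n\,\beta^{-j}$
and $W-a_j\le j^2(\ell+1)$, so
\[
D^2\le\pi^2n^2+(\ell+1)^2\sum_{j\ge1}j^4L^{2j}=O_L(n^2).
\]
The claim follows from $S\le(1-L^2)^{-1/2}$ and $L^n\ge L^2\Psi_L(\eps)$.

\emph{The case $L=1$.}
Choose
\[
n:=\lceil8W/\log W\rceil,\qquad H_j:=\tfrac12\,p\log n.
\]
Then $R_j=n$ and $\frac25n\log n\le\sum_jH_j\le\frac12n\log n$. For large $W$ we
have $n\log n\ge5W$, and hence $G\ge\frac15n\log n$. Also, for large $W$,
\[
D^2\le n^3\bigl(\pi^2+\tfrac14\log^2n\bigr)\le n^3\log^2n,\qquad S=\sqrt n.
\]
Thus $G/(DS)\ge1/(5n)$, which has order $\Psi_1(\eps)$.
\end{proof}

\begin{remark}[Sampling versus averaging]
Take $L=1/2$. By Lemma~\ref{lem:basic}(i), every sampled trajectory of this
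system has residual at most $3\eps$ after $\log_2(1/\eps)$ steps. Now run both
updates in parallel and average the results at each step. This removes all
randomness, but the iterates converge to a state with residual
$\eps^{o(1)}$. Since the drift bound holds everywhere, no stopping rule or
post-processing can produce a state at which both $Q$ and $T$ are at rest to
polynomial accuracy.
\end{remark}

\subsection{A Logarithmic Obstruction in the Plane}

For $L=1$, growing dimension is needed at most for the factor $\log W$.

\begin{theorem}[Two dimensions]
\label{thm:plane}
For all sufficiently small $\eps$, there is a $(1,\eps)$-system in the Euclidean
plane, with two equally likely events, whose drift is at least $1/(1000W)$ at
every state.
\end{theorem}

\begin{proof}
We assume throughout that $W$ is large, and rescale at the end.

\emph{Domain and phase.}
Use polar coordinates $(s,\vartheta)$. Put $\vartheta_0:=\pi/(16W)$ and
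$\xi:=W^2-s$. For $k=3,4$, define the compact convex set
\[
K_k:=\{s\le W^2,\ |\vartheta|\le\vartheta_0,\ s\cos\vartheta\ge W^2-kW\}.
\]
Then $\operatorname{diam}K_3\le4W$. On $K_4$ we have $0\le\xi\le4W$ and
\begin{equation}
\label{eq:sag}
s-s\cos\vartheta\le W^2\vartheta_0^2/2<1/50.
\end{equation}
Let
\[
\chi(\vartheta):=\frac{\cos^2(8W\vartheta)}{32W},\qquad w:=(1-\chi)\xi-W.
\]
We have $|\chi'|\le1/4$, $\chi'^2\le8W\chi$ and $\xi/s\le8/W$. Hence
\[
|\nabla w|^2=(1-\chi)^2+\chi'^2\xi^2/s^2\le1-\chi+512\chi/W\le1,
\]
and $w$ is $1$-Lipschitz on $K_4$.

\emph{Consolidation.}
Move radially inward with speed $f:=e^{-w}/(1-\chi)$, so that $\dot w=e^{-w}$.
In the polar frame, the quadratic form of the Jacobian of this field is
$-[f_s\zeta_1^2+(f_\vartheta/s)\zeta_1\zeta_2+(f/s)\zeta_2^2]$, where
\[
f_s=(1-\chi)f,\qquad f_\vartheta=\chi'\Bigl(\xi+\frac1{1-\chi}\Bigr)f.
\]
The bracket is nonnegative because
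$f_\vartheta^2\le(W+1)^2f^2\le4sf_sf$. So the flow does not increase distances
within $K_4$.

On $K_4\setminus K_3$, \eqref{eq:sag} gives $\xi\ge3W-1$, whence $w\ge W$ and
$f\le2\eps$. The time-one map $\Phi:K_3\to K_4$ is therefore well defined and
nonexpansive, and its values lie within $2\eps$ of $K_3$. It satisfies
$w\circ\Phi=q\circ w$. Let $Q_0$ be $\Phi$ followed by projection onto $K_3$.

\emph{Expansion.}
Let $\iota^\pm(t)$ be the point with $\vartheta=\pm\vartheta_0$ and $\xi=t+W$.
It has phase $t$, since $\chi(\pm\vartheta_0)=0$. The maps
\[
P_\pm x:=\iota^\pm(\min\{w(x),W\})
\]
are nonexpansive from $K_4$ to $K_3$. For $x\in K_3$ and $t=\min\{w(x),W\}$,
\[
\Phi P_\pm x=\iota^\pm(q(t)),\qquad
P_\pm\Phi x=\iota^\pm(\min\{q(t),W\}).
\]
These points differ by at most $\eps$, so the order-gap of $Q_0$ is at most
$5\eps$.

\emph{Drift.}
Let $y=\Phi x$ and $t'=\min\{w(y),W\}>0$. By \eqref{eq:sag}, the midpoint of
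$P_+y$ and $P_-y$ has $\vartheta=0$ and $\xi\le t'+W+1/50$. Its phase is at most
\[
t'+\frac1{50}-\frac{t'+W}{32W}\le w(y)-\frac1{100}.
\]
Its distance from $y$ is therefore at least $1/100$, and the drift of $Q_0$ at
$x$ is at least $1/100-5\eps$. Rescale by $1/(4W)$ and apply
Lemma~\ref{lem:damp}.
\end{proof}

\section{Matching Upper Bounds}
\label{sec:upper}

\subsection{The Cost of One Average}

In Hilbert space, the classical estimate for a mean of points with residual $a$
is a residual of $O(\sqrt a)$. Repeating this estimate takes a square root at
every step. If the mean may be moved slightly, the loss is only multiplicative.
The next lemma is a form of the transportation and Br{\o}ndsted--Rockafellar
properties of monotone operators \citep{burachik1999}. We include its short
proof.

\begin{lemma}[Averaging with a correction]
\label{lem:avg}
Let $Y$ be a random point of $C$ with finitely many values and
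$\Ex\,r(Y)\le a$, where $a>0$. For each $\eta>0$ there is $z\in C$ with
$\norm{z-\Ex Y}\le\eta$ and $r(z)\le a/\eta$.
\end{lemma}

\begin{proof}
Put $A:=I-Q$ and $t:=\eta^2/a$. Let $z$ be the fixed point of the contraction
$x\mapsto(\Ex Y+tQx)/(1+t)$ of $C$, so that $z-\Ex Y=-tAz$. Since $Q$ is
nonexpansive and $\operatorname{diam}C\le1$,
\[
0\le\Ex\ip{Az-AY}{z-Y}\le-t\norm{Az}^2+a.
\]
Hence $\norm{Az}\le a/\eta$ and $t\norm{Az}\le\eta$.
\end{proof}

\begin{lemma}[Repeated averaging]
\label{lem:shadow}
Let $x_0=\ts$ and $x_j=\alpha_j\ts+(1-\alpha_j)Tx_{j-1}$, with
$\alpha_j\in[0,1]$. For all $\eta_1,\dots,\eta_n\in(0,1]$,
\[
r(x_n)\le2\sum_{j=1}^nL^{n-j}\eta_j+\frac{n\eps}{\eta_1\cdots\eta_n}.
\]
\end{lemma}

\begin{proof}
Set $z_0=\ts$. Given $z_{j-1}$, let $Y$ equal $\ts$ with probability $\alpha_j$,
and otherwise equal $QP_ez_{j-1}$ for a random event $e$.
Lemma~\ref{lem:basic}(i) gives $\Ex\,r(Y)\le r(z_{j-1})+\eps$. Also
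$\norm{\Ex Y-x_j}\le L\norm{z_{j-1}-x_{j-1}}$. Lemma~\ref{lem:avg} supplies
$z_j$ with
\[
r(z_j)\le\frac{r(z_{j-1})+\eps}{\eta_j},\qquad
\norm{z_j-x_j}\le\eta_j+L\norm{z_{j-1}-x_{j-1}}.
\]
Iterate both inequalities from $r(z_0)=0$ and $z_0=x_0$, and use
$r(x_n)\le r(z_n)+2\norm{z_n-x_n}$.
\end{proof}

\subsection{Bounds Independent of the Consolidation Rate}

\begin{theorem}[Upper bounds]
\label{thm:upper}
For each $L\in(0,1]$ there is a constant $M_L$ such that, for all sufficiently
small $\eps$, every $(L,\eps)$-system satisfies:
\begin{enumerate}
\item[(i)] \textnormal{(Contractive expansion.)} If $L<1$, then
$\Delta\le r(\ti)\le M_L\sqrt W\,\Psi_L(\eps)$.
\item[(ii)] \textnormal{(Nonexpansive expansion.)} If $L=1$, then
$\Delta\le M_1\Psi_1(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).}
Let $m:=\sqrt{2W/\log(1/L)}$ and $n:=\lfloor m-3/2\rfloor$. Then
$\eps=L^{m^2/2}\le L^{n(n+3)/2}$. Apply Lemma~\ref{lem:shadow} with $\alpha_j=0$
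and $\eta_j=L^j$. Since $\norm{x_n-\ti}\le L^n$,
\[
r(\ti)\le2L^n+2nL^n+n\eps L^{-n(n+1)/2}\le(3n+2)L^n\le3mL^{-5/2}\,\Psi_L(\eps).
\]

\emph{(ii).}
Take $\alpha_j=2/(j+2)$. This is the iteration of \citet{halpern1967}, and we
bound its steps as in \citet{sabach2017}. For $j\ge1$,
\[
x_{j+1}-x_j=(\alpha_j-\alpha_{j+1})(Tx_j-\ts)+(1-\alpha_j)(Tx_j-Tx_{j-1}),
\]
so
\[
\norm{x_{j+1}-x_j}\le\frac2{(j+2)(j+3)}+\frac j{j+2}\norm{x_j-x_{j-1}}.
\]
Starting from $\norm{x_1-x_0}\le1/3$, induction gives
$\norm{x_{j+1}-x_j}\le2/(j+3)$. Therefore
$\norm{Tx_n-x_n}\le\alpha_{n+1}+2/(n+3)\le4/n$.

Choose $n:=\lfloor W/(4\log W)\rfloor$ and $\eta_j:=n^{-2}$. Then
$n^{2n+2}\le W^{4n}\le1/\eps$. Lemma~\ref{lem:shadow} gives
$r(x_n)\le2/n+n^{2n+1}\eps\le3/n$, and so $\Delta\le7/n$.
\end{proof}

\subsection{The Best Constant at the Effective Equilibrium}

We now return to \eqref{eq:baseline}, with no bound on the state space. Consider
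a $\rho$-Lipschitz map $Q$ and finitely many $L$-Lipschitz maps $P_e$, all
defined on a whole Hilbert space. Let $\Lambda(\rho,L)$ be the least constant
for which
\[
\norm{Q\ti-\ti}\le\Lambda(\rho,L)\,\sup_{\theta,e}\Omega(\theta;e)
\]
holds for all such maps and all event distributions.

\begin{corollary}[How far the bound can be improved]
\label{cor:constant}
Fix $0<L<1$. There are $k_L',M_L'>0$ such that, for all $\rho<1$ sufficiently
close to $1$,
\[
k_L'\,\frac{\Psi_L(1-\rho)}{1-\rho}\;\le\;\Lambda(\rho,L)\;\le\;
M_L'\sqrt{\log\frac1{1-\rho}}\;\frac{\Psi_L(1-\rho)}{1-\rho}.
\]
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $\eps=3(1-\rho)$, extend
the maps as in Section~\ref{sec:setup}, and use that $\Psi_L$ is increasing.

For the upper bound, let $g:=\sup\Omega$, which we may assume finite. The proof
of Lemma~\ref{lem:basic}(iii) gives $\norm{P_e\ts-\ts}\le g/(1-\rho)$. If $g=0$,
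then $\ti=\ts$ and we are done. Otherwise, the ball about $\ts$ of radius
$g/((1-\rho)(1-L))$ is invariant under $Q$ and every $P_e$, and so contains
$\ti$. Rescaled to unit diameter, it is an $(L,1-\rho)$-system. Apply
Theorem~\ref{thm:upper}(i) and scale back.
\end{proof}

Thus $\Lambda(\rho,L)=o(1/(1-\rho))$, but the power of $1/(1-\rho)$ cannot be
lowered.

\begin{remark}[The gain depends on the norm]
In $\R^2$ with the maximum norm, take $Q(u,v)=\rho\,(u,|u|)$ and equally likely
constant maps $P_\pm\equiv(\pm1,1)$. Then $\Omega\equiv1-\rho$, $\ti=(0,\rho)$
and $r(\ti)=\rho$. Over all Banach spaces, \eqref{eq:baseline} is therefore
already of optimal order as $\rho\to1$ with $L<1$ fixed.
\end{remark}

\begin{remark}[Recentring the stopping guarantees]
The proof of Corollary~4.20 of \citet{guha2026} recentres the one-step
contraction inequality at $\ti$. The triangle inequality gives
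\[
\norm{QP_e\theta-\ti}\le\gamma\norm{\theta-\ti}+\rho\norm{P_e\ti-\ti}+r(\ti).
\]
The last term is omitted there, but it is needed. For example, take $Qx=x/2$
with equally likely $P_1\equiv1$ and $P_2\equiv3$, and put $\theta=\ti=1$ and
$e=1$. The term is at most $\rho\,\Ex_e\norm{P_e\ti-\ti}$, so it can be charged
to the noise. Corollary~\ref{cor:constant} gives the cost of charging it to the
order-gap.
\end{remark}

\section{When a Polynomial Rate Survives}
\label{sec:poly}

\subsection{A Single Event}

\begin{theorem}[One event]
\label{thm:one}
Consider $(L,\eps)$-systems with a single expansion $P$ and $\eps\le1/4$.
\begin{enumerate}
\item[(i)] If $L<1$, then $r(\ti)\le\eps/(1-L)$, and some system has
$r(\ti)\ge\eps/2$.
\item[(ii)] If $L=1$, then $\Delta=O(\sqrt\eps)$ with an absolute constant, and
some system has $\Delta\ge\sqrt\eps/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
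\emph{(i).}
Apply Lemma~\ref{lem:basic}(i) at $\ti=QP\ti$. For the example, take $C=[0,1]$,
$Qx=(1-\eps)x$ and $P\equiv1$.

\emph{(ii), lower bound.}
On $[0,1]$, let $\eta=\sqrt\eps$, $Qx=(1-\eta)x$ and $Px=(1-\eta)x+\eta$. The
order-gap is $\eta^2$. At $x$, the residual is $\eta x$ and the drift is
$\eta(1-\eta)(1-x)$. One of these is at least $\eta/4$.

\emph{(ii), a potential over dyadic scales.}
Let $N$ be a power of two with $\eps^{-1/2}\le N\le2\eps^{-1/2}$. Let $G$ and $H$
range over the formal powers $Q^s$ and $P^s$ with $s\in\{1,2,4,\dots,N\}$, and
write $|G|$ for the exponent. Define
\[
v_G(x):=\frac{\norm{Gx-x}}{|G|},\qquad \omega_s:=(s/N)^{3/5},\qquad
V:=\sum_G\omega_{|G|}\,v_G.
\]
The weights sum to at most $6$. Exchanging adjacent letters one pair at a time
gives $\norm{GHx-HGx}\le|G||H|\eps$. Hence
\begin{equation}
\label{eq:swap}
v_H(Gx)\le v_H(x)+|G|\eps.
\end{equation}
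Fix $x$ with $V(x)\le\inf V+\eps$, and write $s=|H|$ and $t=|G|$. In the
inequality $V(Gx)\ge V(x)-\eps$, bound every term except that of $H$ by
\eqref{eq:swap}. This yields
\begin{equation}
\label{eq:rigid}
v_H(x)-v_H(Gx)\le7t\eps/\omega_s.
\end{equation}

\emph{Testing at a midpoint.}
Let $s<N$ and $y:=\frac12(x+Hx)$. Put $d:=\norm{x-Hx}=s\,v_H(x)$ and
$d':=\norm{Gx-GHx}\le d$. Then $d'\ge s\,v_H(Gx)-st\eps$, so \eqref{eq:rigid}
gives $d-d'\le8st\eps/\omega_s$. The point $Gy$ lies within $d/2$ of both $Gx$
and $GHx$. By the parallelogram law,
\[
\norm{Gy-\tfrac12(Gx+GHx)}\le\tfrac12\sqrt{d^2-d'^2}\le tE_t,\qquad
E_t:=2s\sqrt{\frac{\eps\,v_H(x)}{t\,\omega_s}}.
\]
Together with \eqref{eq:swap}, this gives
\[
v_G(y)\le\tfrac12\bigl(v_G(x)+v_G(Hx)\bigr)+E_t\le v_G(x)+\tfrac12s\eps+E_t.
\]
For $G=H$ we use instead the identity
$\frac12(Hx+H^2x)-y=\frac12(H^2x-x)$, which gives $v_H(y)\le v_{H^2}(x)+E_s$.
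Since $V(y)\ge V(x)-\eps$,
\[
\omega_s\bigl(v_H(x)-v_{H^2}(x)\bigr)\le4s\eps+\sum_G\omega_{|G|}E_{|G|}.
\]
The sum $\sum_G\omega_{|G|}|G|^{-1/2}=N^{-1/2}\sum_G(|G|/N)^{1/10}$ is
$O(N^{-1/2})$. Thus, for an absolute constant $K$,
\[
v_H(x)-v_{H^2}(x)\le4(s/N)^{2/5}N\eps+K(s/N)^{1/10}\sqrt{N\eps\,v_H(x)}.
\]

\emph{Summing over scales.}
Sum this over $H=Q,Q^2,Q^4,\dots,Q^{N/2}$. We have $v_H\le v_Q$ by
nonexpansiveness, and $v_{Q^N}\le1/N$. Both series are geometric, so
\[
v_Q(x)\le1/N+O(N\eps)+O\bigl(\sqrt{N\eps\,v_Q(x)}\bigr).
\]
Hence $v_Q(x)=O(\sqrt\eps)$. The same argument at the same point gives
$v_P(x)=O(\sqrt\eps)$. Finally, $\Delta\le2v_Q(x)+v_P(x)$.
\end{proof}

\subsection{Affine and Proximal Consolidation}

With several events, a polynomial rate returns when progress under $Q$ is
measured by a suitable convex function.

\begin{proposition}[Structured consolidation]
\label{prop:prox}
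Consider an $(L,\eps)$-system with $L<1$.
\begin{enumerate}
\item[(i)] If $Q$ is affine, then $r(\ti)\le\eps/(1-L)$.
\item[(ii)] If $Qx=\arg\min_{y\in C}\{g(y)+\frac12\norm{y-x}^2\}$ for a
continuous convex $g:C\to\R$, then $r(\ti)\le4\eps^{1/4}/(1-L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i).}
Here $r$ is convex, so $r(\ti)\le\Ex_e\,r(QP_e\ti)\le L\,r(\ti)+\eps$.

\emph{(ii).}
The optimality condition for $Qx$ is
$g(y)\ge g(Qx)+\ip{x-Qx}{y-Qx}$ for all $y\in C$. In particular $\ts$ minimises
$g$, and we normalise $g(\ts)=0$. Taking $y=x$, $y=Q^2x$ and $y=\ts$ gives
\begin{gather*}
g(Qx)-g(Q^2x)\le r(x)^2\le g(x)-g(Qx),\\
2g(Qx)\le\norm{x-\ts}^2-\norm{Qx-\ts}^2.
\end{gather*}
Telescoping gives $g(Q^Nx)\le1/(2N)$, and then
\[
\sum_{t=0}^{N-1}r(Q^tx)^2\le g(x),\qquad
g(Qx)\le\sum_{t=0}^{N-1}r(Q^tx)^2+\frac1N.
\]
Since $\norm{Q^tP_ex-P_eQ^tx}\le t\eps$, we have
$r(Q^tP_ex)\le L\,r(Q^tx)+(2t+1)\eps$. With $N=\lfloor\eps^{-1/2}\rfloor$,
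Minkowski's inequality yields
\[
\sqrt{g(QP_ex)}\le L\sqrt{g(x)}+2N^{3/2}\eps+N^{-1/2}
\le L\sqrt{g(x)}+4\eps^{1/4}.
\]
By convexity, $g(\ti)\le\max_eg(QP_e\ti)$. Therefore
$r(\ti)\le\sqrt{g(\ti)}\le4\eps^{1/4}/(1-L)$.
\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{The order-gap.}
The operators, the order-gap and the effective equilibrium are taken from
\citet{guha2026}. That paper converts a small order-gap into a distance bound by
means of a sensitivity assumption. \citet{guha2026b} characterise
non-degeneracy of the linearised order-gap at a state fixed by all the
operators. We ask whether a common state of rest exists even approximately, and
our upper bounds assume no sensitivity.

\textbf{Commuting nonexpansive maps.}
Common fixed points of exactly commuting families are classical
\citep{demarr1963,browder1965,bruck1974}. On a bounded closed convex set in
Hilbert space, the fixed set of a nonexpansive self-map $Q$ is nonempty, closed
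and convex. If every $P_e$ commutes with $Q$, this set is invariant under $T$,
and the defect is zero. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the
modulus of stability of this argument. We know of no earlier lower bound that
excludes a polynomial modulus.

\textbf{Averages of approximate fixed points.}
The closest tools are the inequalities of \citet{zarantonello1971} and
\citet{bruck1981}, which bound the failure of a nonexpansive map to preserve
convex combinations. \citet{freund2021} give explicit versions in uniformly
convex spaces. The midpoint estimate in Theorem~\ref{thm:one} is the simplest
such inequality. Direct iteration of the Hilbert space version gives a residual
$O(\eps^{2^{-n}})$ after $n$ averages. For $L=1$ this leads to a defect
$O(1/\log W)$, compared with the sharp order $(\log W)/W$. The improvement comes
from applying the correction of Lemma~\ref{lem:avg}, in the spirit of
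\citet{burachik1999}, at every step. Our constructions show that the losses from
these steps can all occur in one system.

\textbf{Averaged and random operators.}
\citet{bauschke2018} study the minimal displacement of compositions and convex
combinations of nonexpansive maps. \citet{malinovsky2020} analyse the fixed
points reached by averaging local operators in federated learning, and
\citet{hermer2022} study random iterations and their invariant laws. Our
question concerns a further operator that nearly commutes with each map being
averaged.

\textbf{Almost commuting matrices.}
The Halmos problem asks whether almost commuting matrices are near commuting
ones. For self-adjoint pairs the optimal modulus is a square root
\citep{kachkovskiy2016}. Our obstruction has no linear counterpart, as
Proposition~\ref{prop:prox}(i) shows.

\section{Discussion}
\label{sec:discussion}

\textbf{What the lower bounds show.}
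The hypothesis $\Omega\le\eps$ is imposed at all states and events, so it is
stronger than anything a windowed test can observe. Longer windows and better
concentration inequalities cannot remove the obstruction. A polynomial bound on
the defect needs further information. Examples are a lower bound on $1-\rho$, a
sensitivity constant valid out to $\ti$, or the structure used in
Section~\ref{sec:poly}.

\textbf{Limitations.}
The examples are worst-case constructions, and we do not claim that they arise
in trained models. Their consolidation rates are close to one, as
\eqref{eq:baseline} requires. They do not have an order-gap sensitivity that is
uniform in $\eps$ on a region containing $\ti$, so they do not contradict
guarantees that assume one.

\textbf{Open questions.}
For $L<1$, a factor $\sqrt W$ separates the two bounds, and we do not know
whether polynomial bounds can fail in a fixed dimension. We also do not know the
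best exponent in Proposition~\ref{prop:prox}(ii).

\section{Conclusion}

With one event, an order-gap of at most $\eps$ forces consolidation and the mean
update to share an equilibrium up to polynomial error. With two events this
fails in Euclidean space. The worst-case error is
$\exp(-(1+o(1))\sqrt{2\log(1/L)\log(1/\eps)})$ for contractive expansions, and
has order $\log\log(1/\eps)/\log(1/\eps)$ for nonexpansive ones. In particular,
the factor $1/(1-\rho)$ at the effective equilibrium can be improved in Hilbert
space, but only by a subpolynomial amount.

\end{document}
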